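# When set-valued costs allow a polylogarithmic approximation for set covering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized set covering problem of Chen and Ding, each covering set carries a set of weighted cost elements, and each cost element is paid for only once. Their greedy ratio $\sigma$ is linear in the weight to be covered. We ask which systems of cost sets allow a polylogarithmic ratio. The relevant parameter is the *pair density* $\Delta$, the largest edge-to-vertex ratio of a Delaunay graph of the cost sets. For instances with at most $N$ sets and elements, we give a randomized polynomial time algorithm with ratio

$$\min\left\{(\log N)^{O(\Delta)},\ 2^{O(\sqrt{\log N\,\log(\Delta\log N)})}\right\}\cdot\log 2\sigma ,$$

with no assumption on the covering sets. In particular, red-blue set cover has a polylogarithmic approximation for disks of arbitrary radii, pseudo-disks, halfspaces in $\mathbb R^3$, and balls in planar graphs. Unless NP has randomized quasi-polynomial time algorithms, the exponent of $\log N$ must grow linearly with $\Delta$, and the second bound is nearly best possible when $\log\Delta=(\log N)^\theta$ with $0<\theta<1$. Under a circuit lower bound assumption for SAT, no class of cost systems with polynomially growing pair density allows the ratio $2^{(\log N)^{1-\varepsilon}}$.

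**Keywords:** Set cover, Red-blue set cover, Delaunay graph, Hardness of approximation.

## 1 Introduction

Chen and Ding [10] generalized weighted set covering by replacing the weight of each set with a weighted set. They observed that the logarithmic guarantee of Chvátal [13] then turns into a linear one. Our aim is to find out when a polylogarithmic guarantee can be recovered. Theorem 1 gives a ratio in terms of one parameter of the cost sets. Theorem 2 shows, under a standard assumption, that its dependence on this parameter is essentially right. Theorem 3 shows, under a stronger assumption, that every class in which the parameter is polynomially large is hard.

We begin with notation. Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. Weights are nonnegative rationals, and the weight of a set is the sum of the weights of its elements. Let $S_1,\dots,S_n$ be sets with union $S$, let $d$ be a nonzero weight function on $S$, and let $\lambda\in[0,1]$. Let $W_1,\dots,W_n$ be subsets of a finite set $W$ with a weight function $c$. For $F\subseteq[n]$, write $S(F)=\bigcup_{i\in F}S_i$ and $W(F)=\bigcup_{i\in F}W_i$. We call $F$ a *$\lambda$-$d$-cover* if $d(S(F))\ge\lambda d(S)$, and its *cost* is $c(W(F))$.

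**Generalized set covering problem (GSCP):** *Find a $\lambda$-$d$-cover whose cost is as small as possible.*

Let $Opt$ be the minimum cost, let $d_{min}$ be the least positive value of $d$, and put

$$N=\max\{4,n,|S|,|W|\},\qquad \sigma=1+\lambda d(S)/d_{min}.$$

If $d\equiv1$, then $\log2\sigma=O(\log N)$. The case $\lambda=1$ reduces to $d\equiv1$ by discarding the elements of weight zero.

Several known problems are special cases. With $\lambda=1$, GSCP is *red-blue set cover* [7], the elements of $W$ being red. With $S_i=\{i\}$ and $d\equiv1$, it is *minimum $k$-union* [11]. If the $W_i$ are paths from the root of a tree and $\lambda=1$, it is the *group Steiner problem* on trees. The last problem has a polylogarithmic approximation [20], and is quasi-NP-hard to approximate within $(\log N)^{2-\varepsilon}$ [21].

In general, red-blue set cover is NP-hard to approximate within $2^{(\log N)^{1-\varepsilon}}$ [15]. On the positive side, the greedy algorithm of [10] has ratio at most $\sigma$. Chlamtáč, Makarychev and Vakilian [12] obtain $\tilde O(n^{1/3})$ for red-blue set cover and its partial version. Better ratios are known for congruent shapes: an approximation scheme for unit squares [9] and a constant factor for unit disks [23]. For ordinary weighted set cover, sparsity of the *covering* sets, measured by shallow-cell complexity, improves on Chvátal's ratio [8]. We leave the covering sets arbitrary and look at the *cost system* $(W;W_1,\dots,W_n)$ instead.

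For $U\subseteq W$, the *Delaunay graph* $G_U$ has vertex set $U$, and its edges are the two-element sets of the form $W_i\cap U$ (see, e.g., [1]). The *pair density* of the cost system is

$$\Delta=\max\Big\{1,\ \max_{\varnothing\ne U\subseteq W}|E(G_U)|/|U|\Big\}.$$

Let $v$ be the VC-dimension of the cost system. A shattered set has a complete Delaunay graph, so $v\le2\Delta+1$. The examples showing that the analysis in [10] is tight have $\Delta=1$, so a small pair density does not help the greedy algorithm. In the next section we describe a different algorithm, called **CTA**.

**Theorem 1.** *The randomized algorithm* **CTA** *runs in polynomial time and outputs a $\lambda$-$d$-cover. With probability at least $3/4$, its cost is at most $\rho\cdot\log(2\sigma)\cdot Opt$, where*

$$\rho=\min\left\{(\Delta\log N)^{O(v+1)},\ 2^{O(\sqrt{\log N\,\log(\Delta\log N)})}\right\}\le(\log N)^{O(\Delta)}.$$

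*The implied constants and the degree of the running time are absolute, and the algorithm need not know $\Delta$ or $v$.*

**Remark 1.** The pair density is bounded in each of the following cases.

- $W$ is a planar point set and the $W_i$ are cut out by pseudo-disks, for example by disks of arbitrary radii. Here $G_U$ is planar [5].
- $W\subseteq\mathbb R^3$ and the $W_i$ are cut out by halfspaces [14].
- The $W_i$ are balls of arbitrary radii in a planar graph with positive edge lengths. If a ball meets $U$ in $\{u,u'\}$, the shortest paths from its center to $u$ and $u'$ stay in the Voronoi cells of $u$ and $u'$. So $G_U$ is a minor of the graph.

In these cases, red-blue set cover and minimum $k$-union have polylogarithmic approximations. We know of no earlier polylogarithmic ratio for red-blue set cover in any of them.

The next result shows how close Theorem 1 is to the best possible.

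**Theorem 2.** *Assume that NP has no randomized quasi-polynomial time algorithms, and let $\varepsilon>0$. In each row below, no randomized polynomial time algorithm achieves the ratio in the middle column on all instances with $\lambda=1$ and $d\equiv1$ that satisfy the restriction. The numbers $k,\kappa,\theta$ are constants.*

| Restriction | Impossible ratio | Ratio from Theorem 1 |
|---|---|---|
| (a) $\Delta\le2k$, for an integer $k\ge1$ | $(\log N)^{k-\varepsilon}$ | $(\log N)^{O(k)}$ |
| (b) $\Delta\le(\log N)^\kappa$, $0<\kappa\le\frac12$ | $2^{(\log N)^{\kappa-\varepsilon}}$ | $2^{(\log N)^{\kappa+o(1)}}$ |
| (c) $\Delta\le2^{(\log N)^\theta}$, $0<\theta<1$ | $2^{(\log N)^{(1+\theta)/2-\varepsilon}}$ | $2^{O((\log N)^{(1+\theta)/2})}$ |

Theorem 2 uses specially built cost systems. Our last theorem applies to every class $\mathcal C$ of cost systems. Let GSCP$(\mathcal C)$ be the problem in which the cost system belongs to $\mathcal C$ and all other data, including $c$, are arbitrary. Let $\Delta_{\mathcal C}(m)$ be the largest pair density of a member of $\mathcal C$ with at most $m$ elements and at most $m$ sets.

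**Theorem 3.** *If $\Delta_{\mathcal C}(m)=m^{o(1)}$, then* **CTA** *has ratio $N^{o(1)}\log2\sigma$ for GSCP$(\mathcal C)$. Otherwise, for every $\varepsilon>0$, no randomized polynomial time algorithm has ratio $2^{(\log N)^{1-\varepsilon}}$ for GSCP$(\mathcal C)$, even when $d\equiv1$, unless SAT has circuits of quasi-polynomial size for infinitely many input lengths.*

**Remark 2.** Delaunay graphs of axis-parallel rectangles contain $K_{t,t}$ on $2t$ points (see [1]). So disks fall under the first part of Theorem 3, and rectangles under the second.

Section 2 describes **CTA**, Section 3 contains the proofs, and Section 4 discusses what remains open.

## 2 Algorithm CTA

The idea is to replace the cost system by a tree in which an element may be paid for several times, but not too often. We describe this for unit weights $c$, which Step 1 below will arrange. Put $L=\lceil2\log N\rceil+2$.

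A *cost tree* is a rooted tree with a *bag* $P_y\subseteq W$ at each node $y$, the bag of the root being empty. Indices are *attached* to nodes, possibly to several. If $i$ is attached to $y$, then the bags on the path from the root to $y$ must cover $W_i$. A *subtree* always contains the root. It *serves* the indices attached to its nodes, and its *price* is the sum of the sizes of its bags. Thus a subtree serving $F$ has price at least $|W(F)|$.

Covering on a tree is handled by the rounding of Garg, Konjevod and Ravi [20]. We include a proof of the version we need.

**Lemma.** *Suppose a cost tree of depth at most $L$ has a subtree of price $C$ serving a $\lambda$-$d$-cover. Then a subtree of price $O(CL\log2\sigma)$ serving a $\lambda$-$d$-cover can be found in polynomial time.*

*Proof.* We try every integer $C$ up to the price of the whole tree. Move each attachment to its own new leaf with an empty bag, and call these leaves *terminals*. Delete the nodes whose root path has price more than $C$. If $C=0$, take what remains.

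Otherwise, suppose the indices chosen so far cover $K\subseteq S$, and let $D=\lambda d(S)-d(K)>0$. Use a variable $z_y\geq 0$ for each node $y$. Use a variable $x_{f,s}\ge0$ for each terminal $f$ and each $s\notin K$ covered by the index at $f$. Maximize $\sum d(s)x_{f,s}$ subject to

$$z_{root}=1,\qquad z_y\le z_{parent(y)},\qquad \sum_y|P_y|z_y\le C,\qquad \sum_{f\text{ at or below }y}x_{f,s}\le z_y\quad\text{for all }y,s.$$

The maximum is at least $D$. Keep the root. If the parent of $y$ is kept, keep $y$ with probability $z_y/z_{parent(y)}$. The expected price is at most $C$.

Fix $s$, and let $X=\sum_{f\text{ kept}}x_{f,s}/z_f$. Then $\mathbb EX=\sum_fx_{f,s}$. If $y(f,f')$ is the lowest common ancestor of $f$ and $f'$, then

$$\mathbb EX^2=\sum_{f,f'}x_{f,s}x_{f',s}/z_{y(f,f')}\le(L+2)\,\mathbb EX .$$

So $s$ is covered with probability at least $\mathbb EX/(L+2)$, and the expected newly covered weight is at least $D/(L+2)$. These expectations can be computed bottom-up after fixing any of the random choices. The method of conditional expectations therefore finds a subtree, of some price $p$, that newly covers weight at least $(p/C+1)D/(2L+4)$.

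List its terminals in depth-first order, and charge to each the part of its root path not used by earlier ones. Cut the list greedily into groups of total charge in $[C,2C)$, except that the last group may have less. There are at most $p/C+1$ groups, and each spans a subtree of price at most $3C$. Add the best group, which newly covers weight at least $D/(2L+4)$.

After $O(L\log2\sigma)$ repetitions, $D\le d_{min}$. If $D$ is still positive, add one terminal that covers a new element of positive weight. This costs at most $C$. ∎

To build a good tree, we give each $w\in W$ a *level* $\ell(w)\in\{0,\dots,L-1\}$. For a *block length* $k\in[L]$, let $h=\lceil L/k\rceil$, and let the *block* of $w$ be $b(w)=1+\lfloor\ell(w)/k\rfloor\in[h]$. Define

$$X_j=\{w:b(w)\le j\},\qquad X_{l,j}=\{w\in X_j:\ell(w)\ge l\}.$$

Order $W$ uniformly at random, and let $\operatorname{first}(X)$ be the earliest element of a nonempty set $X$. For $j=h,h-1,\dots,1$, as long as $W_i\cap X_j\neq\varnothing$, put

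$$u_j(i)=\operatorname{first}(W_i\cap X_j).$$

The nodes of the tree are the empty sequence and the sequences $(u_h(i),\dots,u_j(i))$, ordered by extension. Such a node has *stage* $j$ and *ends in* $u_j(i)$. Its bag consists of the elements of block $j$ in all the sets $W_{i'}$ that produce this sequence. Attach $i$ to the longest sequence it produces. The result is a cost tree of depth at most $h$. The use of first elements of one random order at all scales is borrowed from metric tree embeddings [18].

It remains to choose the levels. For $w\in X\subseteq W$, let

$$A(w;X)=\{\operatorname{first}((W_i\cap X)-w):\ w\in W_i,\ (W_i\cap X)-w\ne\varnothing\}.$$

For $u\in W$, let

$$A(u)=\bigcup_{j\ge b(u)}A(u;X_{\ell(u),j}),\qquad B(u)=\{u\}\cup\{w:\ b(w)\ge b(u),\ u\in A(w;X_{(b(u)-1)k,\,b(w)})\}.$$

We will see that $A(u)$ controls the number of nodes ending in $u$, and that $B(u)$ contains their bags. The *load* of $u$ is

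$$\mu(u)=\mathbb E\big[\,|A(u)|+2^{-k}|B(u)|\,\big],$$

where the expectation is over the order. The algorithm repeatedly raises the levels of elements with a large load, in the manner of iterative reweighting [4].

**The Cost Tree Algorithm (CTA).**

**Step 0.** Guess.

If $\lambda=0$, output $\varnothing$. Otherwise, perform Steps 1–3 for each $Z\in\{c(W_1),\dots,c(W_n)\}$. Output the cheapest among $[n]$ and the $\lambda$-$d$-covers found.

**Step 1.** Round.

Discard the indices with $c(W_i)>Z$, and the elements of $W$ in no remaining $W_i$. Abandon $Z$ if the remaining indices do not form a $\lambda$-$d$-cover, and return them if they do and $Z=0$. Otherwise, replace each $w$ by $\lceil Nc(w)/Z\rceil$ copies of unit weight. From now on $W$ is the set of copies, so $|W|\le N^2$.

**Step 2.** Build.

For each $k\in[L]$, start with $\ell\equiv0$ and perform $R=16L^2$ *rounds* as follows.

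(i) Build $L$ trees from the current levels, using fresh independent orders.

(ii) For each $u$, let $\hat\mu(u)$ be $1/2$ plus an estimate of $\mu(u)$, obtained by averaging over fresh orders.

(iii) Let $Y=\sum_u2^{\ell(u)}$ and $\bar\mu=\sum_u2^{\ell(u)}\hat\mu(u)/Y$. Call $u$ *overloaded* if $\hat\mu(u)>R\bar\mu$. Raise the level of every overloaded element by one.

Finally, identify the roots of all the trees built.

**Step 3.** Cover.

Apply the Lemma to the resulting cost tree, and return the indices served.

The quantity averaged in (ii) lies in $[0,2N^2]$. By Hoeffding's inequality, polynomially many orders ensure that, for a given $Z$, with probability at least $19/20$,

$$\mu(u)\le\hat\mu(u)\le\mu(u)+1\quad\text{for all }u,\text{ all }k,\text{ and all rounds.}\tag{1}$$

**Proposition.** *All levels stay below $L$. Algorithm* **CTA** *runs in polynomial time and outputs a $\lambda$-$d$-cover.*

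*Proof.* By Markov's inequality, the overloaded elements contribute at most $Y/R$ to $Y$. So a round multiplies $Y$ by at most $1+1/R$, and $Y\le eN^2<2^L$ throughout. This bounds the levels. Each tree has at most $nL+1$ nodes, and there are $RL^2$ trees for each $Z$. The remaining assertions follow from the Lemma and Step 0. ∎

## 3 Proofs of the theorems

We prove the theorems in order, each through a series of claims.

### Proof of Theorem 1

Assume $\lambda>0$. Let $F^*$ be an optimal cover, and consider the guess $Z=\max_{i\in F^*}c(W_i)\le Opt$. The case $Z=0$ is trivial. Otherwise, let $T$ be the set of copies of elements of $W(F^*)$. Then

$$|T|\le N\cdot Opt/Z+N\le2N\cdot Opt/Z.\tag{2}$$

Moreover, the original cost of any family is at most $Z/N$ times its new cost.

**Claim 1.** Step 1 increases neither the pair density nor the VC-dimension.

Deletions increase neither. Two copies of one element cannot both lie in a shattered set. Let $U$ be a set of copies. A vertex with a twin in $U$ can be adjacent in $G_U$ only to that twin. The other vertices span a subgraph of a Delaunay graph of the old system. Since $\Delta\ge1$, the claim follows.

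**Claim 2.** For every $X\subseteq W$, we have $\sum_{w\in X}\mathbb E|A(w;X)|\le2\Delta L|X|$.

This is a backward analysis in the style of [14]. Choose $w\in X$ uniformly and independently of the order. For $1\le t<|X|$, let $u$ be the $t$-th element of $X-w$, and let $U$ consist of $w$ and the first $t$ elements of $X-w$. If $u\in A(w;X)$, then $W_i\cap U=\{u,w\}$ for some $i$. Given $U$, the pair $\{u,w\}$ is uniformly distributed among the pairs in $U$. Hence

$$\Pr[u\in A(w;X)]\le\Delta(t+1)\Big/\binom{t+1}2=2\Delta/t.$$

Summing over $t$ proves the claim, as $1+\ln|W|\le L$.

Fix $k$. Condition on all the estimates, and assume (1). The levels in every round are now fixed, while the orders used in (i) remain independent and uniform.

**Claim 3.** In every round, each element that is not overloaded has load at most $\beta=160\Delta L^4$.

For each $j$, we have $\sum_{l\ge0}2^l|X_{l,j}|\le2Y$. So Claim 2 gives

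$$\Sigma_0:=\sum_{j=1}^h\sum_{l\ge0}2^l\sum_{w\in X_{l,j}}\mathbb E|A(w;X_{l,j})|\le4\Delta L^2Y.$$

By the definition of $A(u)$, we have $\sum_u2^{\ell(u)}\mathbb E|A(u)|\le\Sigma_0$. A pair $(u,w)$ with $w\in B(u)-u$ is counted in $\Sigma_0$ with $l=(b(u)-1)k$ and $j=b(w)$, and $2^{\ell(u)}\le2^k2^l$. Hence $\sum_u2^{\ell(u)}\mathbb E|B(u)|\le Y+2^k\Sigma_0$. Together with (1), these bounds give $\bar\mu\le10\Delta L^2$. An element that is not overloaded has $\mu(u)\le\hat\mu(u)\le R\bar\mu\le\beta$, as claimed.

Let $a=64L^2\beta$ and $M=(a+1)^{\min\{h,v\}}$. A node ending in $u$ is *light* if $u$ is not overloaded in the round in which its tree was built, and $|A(u)|\le a$ for the order of that tree.

**Claim 4.** In each tree and for each $u$, the bags of the light nodes ending in $u$ have expected total size at most $2^kM\beta$.

We may assume that $u$ is not overloaded. Suppose $|A(u)|\le a$, and let $u=u_j(i)$. Consider $j'>j$ with $u_{j'}(i)\ne u$. Then $u_{j'}(i)$ precedes $u$, so it lies outside $X_j$, and its level exceeds $\ell(u)$. It is therefore the first element of $(W_i\cap X_{\ell(u),j'})-u$, and it belongs to $A(u)$.

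Thus all entries of a node ending in $u$ lie in $A(u)\cup\{u\}$, and at most $(a+1)^h$ such nodes have stage $j$. Furthermore,

$$u_{j'}(i)=\operatorname{first}\big(W_i\cap(A(u)\cup\{u\})\cap X_{j'}\big)\qquad(j'\ge j),$$

so the node is determined by $j$ and $W_i\cap A(u)$. By Sauer's lemma [24], there are at most $\sum_{t\le v}\binom{|A(u)|}t\le(a+1)^v$ such intersections. Hence each stage has at most $M$ nodes ending in $u$.

Let $w\ne u$ be in the bag of such a node of stage $j$. Then $b(w)=j\ge b(u)$, and some $W_i$ containing $w$ has $u=\operatorname{first}(W_i\cap X_j)$. Both $u$ and $w$ lie in $X_{(b(u)-1)k,j}$, so $w\in B(u)$. Each element occurs in bags of only one stage. The total size is therefore at most $M|B(u)|$, and $\mathbb E|B(u)|\le2^k\beta$ by Claim 3. This proves Claim 4.

Claim 4 says nothing about the other nodes. The next claim shows that every index can avoid them.

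**Claim 5.** For each index $i$ there is a round such that, in each tree of that round, with probability at least $1/2$, all non-root nodes on the path of $i$ are light.

In a given round, let $s_j=|W_i\cap X_j|$, and let $g_j$ be the number of overloaded elements of $W_i$ in block $j$. If $u$ is one of the elements $u_j(i)$, then $u=u_{b(u)}(i)$. So the probability that one of them is overloaded is at most $\sum_jg_j/s_j$, where terms with $s_j=0$ are omitted. Put

$$\Phi_j=\sum_{w\in W_i\cap X_j}\min\{k,\ jk-\ell(w)\}.$$

This is a nonnegative integer with $\Phi_j\le ks_j$, and the round lowers it by exactly $g_j$. When $g_j>0$,

$$\frac{g_j}{s_j}\le k\left(\frac1{\Phi_j}+\frac1{\Phi_j-1}+\dots+\frac1{\Phi_j-g_j+1}\right).$$

Hence the sum of $g_j/s_j$ over all rounds is at most $k(1+\ln(k|W|))\le2kL$. Summing over $j$ and using $hk\le2L$ gives at most $4L^2=R/4$. So some round has $\sum_jg_j/s_j\le1/4$. Fix this round.

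Generate the order by independent uniform times $\tau(w)\in[0,1]$. The set $A(u)$ does not depend on $\tau(u)$. Fix $j$ with $s_j>0$. The probability that $\tau(u_j(i))>8L/s_j$ is at most $e^{-8L}$. For an element $u$ that is not overloaded,

$$\Pr\big[\tau(u)\le8L/s_j\text{ and }|A(u)|>a\big]\le\frac{8L}{s_j}\cdot\frac\beta a=\frac1{8Ls_j}.$$

So the probability that $u_j(i)$ is not overloaded but has $|A(u_j(i))|>a$ is at most $e^{-8L}+1/(8L)\le1/(4L)$. A union bound over the at most $L$ values of $j$ proves Claim 5.

By Claim 5, with probability at least $1-n2^{-L}\ge15/16$, every $i\in F^*$ has a light path in some tree. These paths form a subtree serving $F^*$, and all their non-root nodes end in elements of $T$. By Claim 4 and Markov's inequality, with probability at least $7/8$, the light nodes of block length $k$ that end in $T$ have total bag size at most

$$8RL\,2^kM\beta\,|T|=2^k(\Delta\log N)^{O(1+\min\{h,v\})}|T|.$$

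Including (1), the total failure probability is at most $1/20+1/16+1/8<1/4$. By the Lemma and (2), the output then has cost at most

$$2^k(\Delta\log N)^{O(1+\min\{\lceil L/k\rceil,v\})}\cdot\log(2\sigma)\cdot Opt.$$

The choice $k=1$ gives the first term of $\rho$. The choice $k=\lceil\sqrt{L\log(\Delta\log N)}\,\rceil$, which is at most $L$ because $\Delta\le N$, gives the second. We apply the argument to the better of these two values. Finally, the first term is $(\log N)^{O(\Delta)}$ when $\Delta\le\log N$, and the second is $2^{O(\Delta)}$ when $\Delta>\log N$. ∎

### Proof of Theorem 2

A *game* is a multiset $E$ of *edges* $(x,y,\pi)$, where $x$ is a left vertex, $y$ is a right vertex, and $\pi$ maps an alphabet $\Sigma$ to itself. A labeling $f$ of the vertices *satisfies* the edge if $\pi(f(x))=f(y)$. The *value* of the game is the largest fraction of edges satisfied by one labeling. The game is *unique* if every $\pi$ is a bijection. Its $r$-fold repetition has edge set $E^r$ and alphabet $\Sigma^r$, with the maps acting coordinatewise. We use three known results. The third is needed only for Theorem 3.

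- **(P1)** [2] For some $\Sigma$ and some $\rho_0<1$, it is NP-hard to distinguish games of value $1$ from games of value at most $\rho_0$.
- **(P2)** [16] If a game has value at most $\rho_0$, its $r$-fold repetition has value at most $(2\sqrt{\rho_0}/(1+\rho_0))^{r/2}\le(4\rho_0)^{r/4}$.
- **(P3)** [22] For every $\rho_0>0$ there is an alphabet over which it is NP-hard to distinguish unique games of value at least $1/3$ from those of value at most $\rho_0$.

Take the game produced by (P1) from a formula of length $M$. Our construction has parameters $q\ge2$, $t\ge1$, and a set $\Pi\subseteq[q]^t$ of *patterns*. Let $r=\lceil C_0\log(qt|\Pi|)\rceil$, where $C_0$ is a large absolute constant.

We start from the multi-prover system of Feige [19]. Greedily choose $q$ words in $\{0,1\}^r$ at pairwise distance at least $r/4$. A *question* is an element $e\in E^r$, and an *answer* is an element $a\in\Sigma^r$. For $p\in[q]$, define the *view* $(e^p,a^p)$ of $(e,a)$ as follows. Suppose that, in some coordinate, $e$ has the edge $(x,y,\pi)$ and $a$ has the label $\alpha$. In that coordinate the view is $(x,\alpha)$ if the $p$-th word has a 0 there, and $(y,\pi(\alpha))$ otherwise. All probabilities below refer to independent uniform questions.

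**Claim 6.** There is an absolute constant $\gamma>0$ such that, if the game has value at most $\rho_0$, then for all $p\ne p'$ and all functions $f,f'$,

$$\Pr_e\big[\exists a:\ a^p=f(e^p)\text{ and }a^{p'}=f'(e^{p'})\big]\le2^{-\gamma r}.$$

After possibly exchanging $p$ and $p'$, there are at least $r/8$ coordinates where the $p$-th word is 0 and the $p'$-th word is 1. Fix $e$ on the other coordinates. Then $f$ and $f'$ label the repeated game on the remaining ones, and the event implies that the edge is satisfied. Now apply (P2).

A *history* of length $j$ is a sequence $z=((e_1,a_1),\dots,(e_j,a_j))$ of questions and answers. Write $\Pr[z]=|E|^{-rj}$, and let $z_{<i}$ be the prefix of $z$ of length $i-1$. There are two kinds of cost elements.

- At *position* $j\in[t]$ we put all tuples $(z,p,\xi,\alpha)$, where $z$ is a history of length $j-1$, $p\in[q]$, $\xi$ is a possible value of $e^p$, and $\alpha\in\Sigma^r$. The weight is $\Pr[z]\cdot\Pr_e[e^p=\xi]/(qt)$.
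- At position $t+1$ we put all histories $z$ of length $t$. The weight is $\Pr[z]$.

For each history $z$ of length $t$ and each pattern $\mathbf p=(p_1,\dots,p_t)\in\Pi$, define

$$W_{z,\mathbf p}=\{z\}\cup\{(z_{<j},p_j,e_j^{p_j},a_j^{p_j}):j\in[t]\},\qquad S_{z,\mathbf p}=\{(e_1,\dots,e_t,\mathbf p)\}.$$

Let $\lambda=1$ and $d\equiv1$. The instance has size $M^{O(rt)}$ and can be built in that time.

**Claim 7.** If the game has value 1, then $Opt\le2$. If it has value at most $\rho_0$, then $Opt\ge|\Pi|/2$.

Given a labeling that satisfies every edge, answer each question with the labels of its left vertices. Then $a^p$ is a function of $e^p$. Choose all sets whose histories use these answers. They form a cover. Position $t+1$ costs 1, and each of the $qt$ pairs $(j,p)$ costs at most $1/(qt)$.

Now let the value be at most $\rho_0$, and suppose some cover has cost less than $|\Pi|/2$. Given $e_1,\dots,e_t$, let $\Lambda_{j,p}$ be the set of $\alpha$ such that the cover pays for $(z,p,e_j^p,\alpha)$ for some history $z$ with questions $e_1,\dots,e_{j-1}$. This list depends only on $e_1,\dots,e_{j-1}$ and $e_j^p$. By the choice of weights, $\sum_{j,p}\mathbb E|\Lambda_{j,p}|\le qt|\Pi|/2$. So, with probability at least $3/4$, all lists have size at most $K=2qt|\Pi|$.

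Say that a *collision* occurs if, for some $j$ and $p\ne p'$, an answer $a$ to $e_j$ has $a^p\in\Lambda_{j,p}$ and $a^{p'}\in\Lambda_{j,p'}$. For fixed $e_1,\dots,e_{j-1}$, apply Claim 6 to the functions selecting the $s$-th and $s'$-th members of these lists, for all $s,s'\le K$. A collision with all lists of size at most $K$ thus has probability at most $tq^2K^22^{-\gamma r}$. This is at most $1/4$ for large $C_0$.

Hence at least half of the sequences $(e_1,\dots,e_t)$ have no collision. Take such a sequence. The cover cannot use two patterns with the same history on these questions, because a position where the patterns differ would give a collision. So it pays for at least $|\Pi|$ histories of length $t$ with these questions. Its cost is at least $|\Pi|/2$, a contradiction. Claim 7 is proved.

For $q=2$ and $t=kw$, divide the positions into $k$ consecutive segments of length $w$. A *threshold pattern* has the form $1\cdots12\cdots2$ on each segment, where either part may be empty. There are $(w+1)^k$ threshold patterns.

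**Claim 8.** The pair density is at most $qt$. If $\Pi$ consists of the threshold patterns, it is at most $2k$.

The two ends of an edge of $G_U$ have different positions. Charge the edge to its later end $u$, say at position $j$. The element $u$ determines a history of length $j-1$. So, for each $j'<j$ and each $p$, only one *candidate* with position $j'$ and view $p$ can share a set with $u$. This gives the first bound.

Now use threshold patterns, and suppose a set meets $U$ in exactly $\{u',u\}$, with $u'$ earlier. If $u'$ has view 1, the set contains all earlier candidates with view 1 in the segment of $u'$. So $u'$ is the earliest candidate with view 1 in this segment that belongs to $U$. Likewise, if $u'$ has view 2, it is the latest candidate with view 2 in its segment that belongs to $U$. Thus $u$ is charged at most $2k$ times, which proves Claim 8.

Let $x=\lceil(\log M)^C\rceil$ and $y=x^{1-2/C}\le x/(\log M)^2$, where $C$ is a large constant. Choose the parameters as follows.

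(a) Take $q=2$, $w=\lceil y\rceil$, $t=kw$, and the threshold patterns. Then $rt=O(y\log x)$, $\Delta\le2k$, and $|\Pi|\ge y^k$.

(b) Take $q=2$, $t=\lfloor y^\kappa/2\rfloor$, and all patterns. Then $rt=O(y)$, $\Delta\le x^\kappa$, and $|\Pi|=2^{\Omega(y^\kappa)}$.

(c) Take $q=2^{\lfloor y^\theta/2\rfloor}$, $t=\lfloor y^{(1-\theta)/2}\rfloor$, and all patterns. Then $rt=O(y)$, $\Delta\le2^{x^\theta}$ for large $M$, and $|\Pi|=2^{\Omega(y^{(1+\theta)/2})}$.

In each case $rt\log M=o(x)$. So we may add unused cost elements until $N=2^x$, which is quasi-polynomial in $M$. For $C$ large enough, and all large $M$, the gap $|\Pi|/4$ of Claim 7 exceeds the ratio in the theorem. An algorithm with that ratio would decide SAT in randomized quasi-polynomial time. ∎

### Proof of Theorem 3

The first part follows from Theorem 1. For the second, there is $\alpha\in(0,1]$ such that, for infinitely many $m$, some member of $\mathcal C$ with at most $m$ elements and at most $m$ sets has pair density at least $m^\alpha$. Fix such a member for a large $m$. Let $G$ be one of its Delaunay graphs with at least $m^\alpha|V(G)|$ edges, and let $Q=\lfloor m^{\alpha/100}\rfloor$.

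We first find in $G$ many *clouds* of vertices between which small sets span few edges. The proof combines the regularization of Erdős and Simonovits [17] with a subsampling argument of the kind used in [3]. We write $e(A)$ for the number of edges inside $A$, and $e(A,B)$ for the number of adjacent pairs in $A\times B$.

**Claim 9.** There are constants $\theta,C>0$, depending only on $\alpha$, with the following property. For large $m$, some subgraph $H$ of $G$ has disjoint vertex sets $V_1,\dots,V_Q$, and there are a number $s>0$ and a positive integer $J$, such that in $H$, for all $i\ne j$:

(i) $|V_i|\le2s$ and $e(V_i,V_j)\ge J$;

(ii) if $U\subseteq V_i$ and $U'\subseteq V_j$ have sizes $ps$ and $p's$, then

$$e(U,U')\le CJ\big((p+p')\min\{p,p'\}^\theta+Q^{-2}\big).$$

Let $\eta=\alpha/2$, and choose $V\subseteq V(G)$ maximizing $e(V)/|V|^{1+\eta}$. Put $\nu=|V|$ and $D_0=e(V)/\nu$. Comparing $V$ with $V(G)$ gives $\nu\ge D_0\ge m^\eta$. By maximality, any $A,B\subseteq V$ of size at most $b$ satisfy

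$$e(A,B)\le2e(A\cup B)\le8D_0\,b\,(b/\nu)^\eta.\tag{3}$$

Let $K$ be a large constant and $D=KD_0$. At most $2\nu/K$ vertices have degree above $D$ in $G[V]$. Split $V$ into $K$ parts of size at most $2\nu/K$. By (3), these vertices meet at most $16(2/K)^\eta D_0\nu\le D_0\nu/2$ edges. Delete these edges from $G[V]$ to obtain $H$, in which all counts are taken from now on.

The graph $H$ has maximum degree at most $D$ and at least $D\nu/(2K)$ edges. For $|A|\le|B|$, take the geometric mean of the bound $e(A,B)\le D|A|$ and of (3), with exponents $\theta=\eta/(1+\eta)$ and $1-\theta$. This gives

$$e(A,B)\le8D\,|B|\,(|A|/\nu)^\theta.\tag{4}$$

Put each vertex of $V$ into one of $V_1,\dots,V_Q$ independently and uniformly. Let $s=\nu/Q$ and $J=\lceil D\nu/(2KQ^2)\rceil$. The variable $e(V_i,V_j)$ has mean $2|E(H)|/Q^2$ and variance at most $2D|E(H)|$. By Chebyshev's inequality, it is below $J$ with probability at most $4KQ^4/\nu$. Since $Q\le\nu^{1/50}$, this and a Chernoff bound for $|V_i|$ show that (i) holds with probability $1-o(1)$.

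For (ii), we approximate degree functions by a small family of functions. For $R\subseteq V$, let $\varphi_R(x)=\min\{D,\sqrt D\,e(\{x\},R)\}$. Given $B\subseteq V$, sample $R\subseteq B$ at rate $D^{-1/2}$. Then $\sqrt D\,e(\{x\},R)$ has mean $e(\{x\},B)\le D$ and variance at most $D^{3/2}$. By Markov's inequality, some $R$ satisfies

$$|R|\le3\nu/\sqrt D,\qquad\sum_{x\in V}\big|\varphi_R(x)-e(\{x\},B)\big|\le3\nu D^{3/4}.\tag{5}$$

There are at most $(\nu+1)^{3\nu/\sqrt D+1}$ sets $Z=\{x:\varphi_R(x)>y\}$ with $|R|\le3\nu/\sqrt D$ and $y$ real. For each such $Z$ and each $i$, Hoeffding's inequality shows that

$$|V_i\cap Z|\le|Z|/Q+\nu D^{-1/8}\tag{6}$$

fails with probability at most $\exp(-2\nu D^{-1/4})$. As $m^\eta\le D\le K\nu$ and $\nu\le m$, a union bound shows that (6) holds for all $Z$ and $i$ with probability $1-o(1)$. Fix a partition satisfying (i) and (6).

Let $U\subseteq V_i$ and $B\subseteq V$, and take $R$ as in (5). Let $\tilde U$ consist of the $\min\{Q|U|,\nu\}$ vertices with the largest values of $\varphi_R$. For each set $Z$ defined by this $R$, we have $|\tilde U\cap Z|=\min\{Q|U|,|Z|\}$. So (6) gives $|U\cap Z|\le|\tilde U\cap Z|/Q+\nu D^{-1/8}$. Integrating over $y\in[0,D)$ and using (5), we obtain

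$$e(U,B)\le e(\tilde U,B)/Q+2\nu D^{7/8}.$$

Apply this first to $U$ with $B=U'$, and then to $U'$ with $B=\tilde U$. We get sets with $|\tilde U|\le p\nu$ and $|\tilde U'|\le p'\nu$ such that

$$e(U,U')\le e(\tilde U,\tilde U')/Q^2+4\nu D^{7/8}.$$

Now (ii) follows from (4), because $Q^4\le D^{1/8}$ and $D\nu/Q^2\le2KJ$. Claim 9 is proved.

We may assume $\varepsilon<1$. Choose $\rho_0>0$ with $(4\rho_0)^{1/4}\le12^{-2(1+1/\theta)}/6$. Let

$$M=\lfloor2^{(\log m)^{\varepsilon/2}}\rfloor,\qquad r=\lfloor c_0(\log m)^{1-\varepsilon/2}\rfloor .$$

Apply (P3) to a formula of length $M$, and repeat the game $r$ times. By (P2), the resulting unique game, with edge multiset $E$, has value at least $3^{-r}$ or at most $\delta=(4\rho_0)^{r/4}$. For a small enough constant $c_0>0$, the numbers $6^r$ and $|E|$, and the number of vertex-label pairs, are all at most $Q$.

Give each vertex-label pair $(x,a)$ its own cloud $V_{x,a}$. Let $\omega(x)$ be the fraction of the edges of $E$ that are incident with $x$. Give the elements of $V_{x,a}$ weight $\omega(x)/s$, and all other cost elements weight zero. Represent each edge of $H$ by an index $i$ for which $W_i\cap V(G)$ is that edge.

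Let $S=E\times[J]$, $d\equiv1$, and $\lambda=3^{-r}$. For each $e=(x,y,\pi)\in E$ and each label $a$, list $J$ edges of $H$ between $V_{x,a}$ and $V_{y,\pi(a)}$. For each $j\in[J]$, put $(e,j)$ into $S_i$, where $i$ represents the $j$-th listed edge. The sets $S_i$ contain nothing else. This is an instance of GSCP$(\mathcal C)$ with $N=m^{O(1)}$.

**Claim 10.** If the repeated game has value at least $3^{-r}$, then $Opt\le4$. If it has value at most $\delta$, then $Opt>2^r$.

Given a labeling $f$ that satisfies a fraction $3^{-r}$ of the edges, choose the indices representing all listed edges between the clouds $V_{x,f(x)}$. They form a $\lambda$-$d$-cover of cost at most $2\sum_x\omega(x)=4$.

Now let the value be at most $\delta$, and consider any family of cost at most $2^r$. Suppose it pays for $p_{x,a}s$ elements of $V_{x,a}$, and put $P_x=\sum_ap_{x,a}$. For a random edge $(x,y,\pi)$ of the game, $\mathbb E[P_x+P_y]\le2^r$. Let $\tau=12^{-r/\theta}$ and $\Lambda_x=\{a:p_{x,a}>\tau\}$.

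Call the edge *matched* if $\pi(\Lambda_x)\cap\Lambda_y\ne\varnothing$. At most a fraction $6^{-r}$ of the edges have $P_x+P_y>12^r$. For the other edges, both lists have size at most $12^r/\tau$. Labeling each vertex by a random member of its list shows that the matched edges among them form a fraction at most $(12^r/\tau)^2\delta\le6^{-r}$ of $E$.

For an unmatched edge $e$, sum Claim 9(ii) over the pairs $(a,\pi(a))$. Since $\pi$ is a bijection and there are at most $Q$ labels, the family covers at most a fraction $C(\tau^\theta(P_x+P_y)+1/Q)$ of $\{e\}\times[J]$. In total, it covers at most a fraction $(2C+2)6^{-r}$ of $S$. This is less than $\lambda$ for large $m$, which proves Claim 10.

The gap $2^{r-2}$ exceeds $2^{(\log N)^{1-\varepsilon}}$ for large $m$. The cost system and the clouds do not depend on the formula, so they can be built into a circuit, as can the random bits of an amplified approximation algorithm. An algorithm with the stated ratio would therefore give circuits of size $m^{O(1)}=2^{O((\log M)^{2/\varepsilon})}$ for SAT, for infinitely many lengths $M$. ∎

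## 4 Concluding Remarks

### 4.1 Possible improvements

First, we have not optimized the exponent in Theorem 1. For fixed $\Delta$ it is determined only up to a constant factor, and its exact value is open even for disks.

Second, the two conclusions of Theorem 3 do not meet, since $2^{(\log N)^{1-\varepsilon}}$ is itself $N^{o(1)}$. We have not proved polynomial hardness for dense classes. Nor have we proved hardness for every class whose pair density is unbounded but subpolynomial. The reduction for Theorem 3 also uses $\lambda<1$, and we do not know whether this is necessary.

Third, Step 2 never looks at the covering sets. Step 3 can therefore be replaced by the polymatroid Steiner tree algorithm of Calinescu and Zelikovsky [6]. This allows any integer-valued monotone submodular covering constraint, as in the problem of Wolsey [25], and so treats both of the generalizations that Chen and Ding found to be incomparable. For bounded $\Delta$, the ratio is polylogarithmic in $N$ and in the largest value of the covering function.

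### 4.2 Conclusion

Set-valued costs allow a ratio polylogarithmic in $N$ and $\sigma$ whenever their Delaunay graphs have bounded density, whatever the covering sets are. Under the assumption of Theorem 2, the exponent of the logarithm must grow linearly with this density. Under the assumption of Theorem 3, no class with polynomially dense Delaunay graphs allows such a ratio.
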